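# The maximal integrated information of a wiring diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated information theory (IIT 4.0) measures the cause-effect structure of a system by a number $\Phi$. We determine how large $\Phi$ can be on a prescribed wiring. Let $G$ be any directed graph on $N$ binary units in which every unit has an input and an output. Let $\Phi^*(G)$ be the supremum of $\Phi$ over all systems with wiring $G$ and all their states, with tied purviews resolved in favor of larger $\Phi$. We prove that
$$\log_2\Phi^*(G)=\kappa(G)+O(N^2\log N),$$
where $\kappa(G)\le 2^N-1$ is an explicit count of connected sets. If $G$ is strongly connected, this value is reached by a system that is a complex at the grain of its units.

We use the formula to compare architectures. For fixed degree $d\ge3$ and $N\to\infty$, the quantity $\log_2\log_2\Phi^*$ falls short of $N$ by a fraction $2^{-d(d-1)+O(\log d)}$ on almost every $d$-regular wiring. This is optimal up to the $O(\log d)$ term. On lattices of fixed dimension with box neighborhoods, the fraction is $2^{-\Theta(d)}$. Lattices whose degree exceeds a constant multiple of $\log N$ reach $\log_2\Phi^*=(1-o(1))2^N$.

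## Author summary

IIT predicts that the connectivity of a substrate decides whether it can support a large quantity of consciousness. Lattices have been proposed as especially favorable, and random connectivity as unfavorable. We give a formula for the order of magnitude of the largest $\Phi$ that a wiring of binary units can support in its best state. The formula confirms that sufficiently dense lattices can support enormous values. It also shows that their regularity is not the reason. When the number of connections per unit is fixed and the network is large enough, a random wiring supports far more than a lattice of dimension two or higher, and does so with fewer connections.

## 1 Introduction

IIT analyzes a substrate in two stages [1]. It first identifies a *complex*, a set of units whose system integrated information $\varphi_s$ exceeds that of every overlapping set. It then finds the *distinctions* specified by subsets of the complex and the *relations* among them. The sum of their integrated information values is $\Phi$, which the theory identifies with the quantity of consciousness. Direct computation is limited to very small systems, so claims about brains have to rest on arguments from architecture.

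Zaeemzadeh and Tononi [2] began a mathematical treatment of such arguments. They proved the universal bound $\Phi=O(N^22^{2^N})$ and proposed comparing connectivity profiles by the largest integrated information that each can achieve. They restated the conjecture that dense lattices yield hyper-astronomical $\Phi$. They also argued, from the equality conditions of their bound on relations, that randomly connected systems lack the symmetry needed for very large values. Lattices are central to IIT's account of spatial experience as well [3], and their standing relative to expanders was already debated for earlier versions of the measure [4].

The strongest rigorous lower bound that we know of in the literature is due to Mayeux [5]. He showed that a family of exclusive-or cycles consists of complexes with $\log_2\Phi=\Omega(N^2)$. This concerns one update rule on one architecture, while the universal bound does not depend on architecture. Neither result ranks wirings.

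Here we solve the comparison problem for all wirings, up to an additive polynomial error in $\log_2\Phi$. Call a set of units *linked* if it is connected through shared targets and also connected through shared sources. Let $\kappa(G)$ be the largest number of linked sets that meet the neighborhood of a single unit. We show that the maximum of $\log_2\Phi$ on $G$ is $\kappa(G)+O(N^2\log N)$. On lattices and random regular wirings, $\kappa(G)$ is exponential in $N$, so the relative error is exponentially small.

### 1.1 Outline

- In Section 2, we prove the upper bound.
- In Section 3, we show that ordinary excitatory networks realize every distinction that their wiring allows. We then construct a system that matches the upper bound and is a complex whenever the wiring is strongly connected.
- In Section 4, we evaluate the formula on lattices, random regular wirings, and other examples.

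Section 5 discusses limitations. Table 1 collects the notation, and all proofs are in S2 Appendix. Logarithms are base 2, and constants in $O(\cdot)$ are absolute unless stated otherwise.

**Table 1. Graph notation.**

| Term | Meaning |
|---|---|
| Wiring $G$ | Directed graph on the units, with loops allowed. Every unit has at least one input and one output. |
| $I(i)$, $O(i)$ | Inputs and outputs of unit $i$. For a set $M$, $I(M)$ and $O(M)$ are the unions over $i\in M$. |
| Overlap graph $\Gamma_e$ | Joins distinct units $i,j$ when $O(i)\cap O(j)\neq\varnothing$. |
| Overlap graph $\Gamma_c$ | Joins distinct units $i,j$ when $I(i)\cap I(j)\neq\varnothing$. |
| Linked set | Nonempty set that induces a connected subgraph of both $\Gamma_e$ and $\Gamma_c$. |
| $A(G)$ | Number of linked sets. |
| $\kappa(G)$ | Maximum over units $o$ of the number of linked sets that meet $I(o)\cup O(o)$. |

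Every linked set meets $I(o)$ for some $o$, so $A(G)/N\le\kappa(G)\le A(G)$.

## 2 Upper bound for a given wiring

We use the definitions of [1, 2]. A system consists of binary units $S=\{1,\dots,N\}$, $N\ge2$, that update independently given the current state $x$. Unit $i$ turns on with probability $p_i(x)$. The system *has wiring $G$* if $p_i$ depends on $x_j$ exactly when $j\to i$ is an edge. As usual, only states with a possible predecessor are evaluated.

For a set $B$ in state $b$, let $\pi(z_i\mid b)$ be the probability that unit $i$ next takes the value $z_i$, averaged uniformly over the units outside $B$. Put $\pi_e(z\mid b)=\prod_i\pi(z_i\mid b)$, and let $\pi_e(z;B)$ be its average over $b$.

Consider a mechanism $M$ in its current state $m$ and a purview $Z$, both nonempty. The *selectivity* of a purview state $z$ is
$$\sigma(z)=\pi_e(z\mid m)\ \ \text{(effect)},\qquad \sigma(z)=\frac{\pi_e(m\mid z)}{\sum_{z'}\pi_e(m\mid z')}\ \ \text{(cause)}.$$
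A *maximal state* is one that maximizes, respectively,
$$\sigma(z)\log\frac{\pi_e(z\mid m)}{\pi_e(z;M)}\qquad\text{or}\qquad \sigma(z)\log\frac{\pi_e(m\mid z)}{\pi_e(m;Z)}.\tag{1}$$

We treat the two sides together. On the effect side, the units of $M$ are *sources* and those of $Z$ are *targets*. On the cause side, the roles are reversed. The *graph of the pair* is the bipartite graph on disjoint copies of $M$ and $Z$ whose edges are the edges of $G$ from sources to targets.

A *partition* $\theta$ divides the vertices of this graph into at least two nonempty parts. A part that contains all of $M$ may contain no vertex of $Z$. After partitioning, each target is conditioned only on the sources in its own part. The *loss* $L(\theta)$ is the logarithm of the ratio of the intact to the partitioned probability of the target state. The normalizer $\mathcal N(\theta)$ counts the source-target pairs that $\theta$ separates, so $1\le\mathcal N(\theta)\le N^2$.

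The minimum information partition (MIP) $\theta'$ minimizes $|L(\theta)|_+/\mathcal N(\theta)$, where $|\cdot|_+$ is the positive part. At a maximal state $z$,
$$\varphi_{c/e}(m,Z)=\sigma(z)\,|L(\theta')|_+.$$
Maximizing over purviews and their maximal states gives $\varphi_c(m)$, $\varphi_e(m)$, and the *maximal purviews*. The mechanism is a *distinction* if $\varphi(m)=\min\{\varphi_c(m),\varphi_e(m)\}>0$. It is *congruent* if its purview states agree with the maximal states for $M=Z=S$.

The *support* of a distinction is the set of unit-state pairs in its two purviews. A set $\boldsymbol d$ of at least two distinctions has
$$\varphi_r(\boldsymbol d)=\Big|\bigcap_{d\in\boldsymbol d}\operatorname{supp}d\,\Big|\ \min_{d\in\boldsymbol d}\frac{\varphi(d)}{|\operatorname{supp}d|}.$$
A single distinction has a self-relation of value at most $\varphi(d)$. The quantity $\Phi$ sums $\varphi$ and $\varphi_r$ over the congruent distinctions and their relations.

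Ties between purviews are resolved in favor of larger $\Phi$, as in [1, S1 Text] and [5]. Our results do not depend on how ties between partitions are resolved. We write $\Phi^*(G)$ for the supremum of $\Phi$ over all systems with wiring $G$ and all their states.

The wiring imposes two constraints. The first rests on the familiar fact that a disconnected pair is reducible, which PyPhi uses to prune its search [6].

**Lemma 1.** *Every distinction is a linked set.*

Call a purview unit *idle* if it has no edge in the graph of the pair. An idle unit changes the normalizer and can therefore change the MIP. The second constraint is that this change never helps.

**Lemma 2.** *The maximal purviews of a distinction contain no idle unit.*

Thus at most $\kappa(G)$ distinctions can share a purview unit, which limits the number of relations.

**Theorem 1.** *For every wiring $G$,*
$$\log\Phi^*(G)\le\kappa(G)+3\log N+1.$$

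## 3 Achieving the bound

Suppose that all purview states are all-on, and that $n\ge1$ congruent distinctions with $\varphi\ge\mu$ share a purview unit. Each nonempty subfamily then contributes at least $\mu/N$ to $\Phi$, so
$$\Phi\ge 2^{n-1}\mu/N.\tag{2}$$
This counting step is from [2]; see also [5, Lemma 7.1]. To match Theorem 1, we must make all linked sets into congruent distinctions at once, and then control which purviews they select.

### 3.1 Excitatory systems

Write $\mathbf 1$ for the all-on state and $\pi_i(B)=\pi(z_i=1\mid\mathbf 1_B)$. We call a system *excitatory with margin $\gamma>0$* if, for every unit $i$ and every set $B$:

1. $p_i$ is everywhere positive and $\pi_i(\varnothing)\ge1/2$;
2. $\pi(z_i=1\mid b)<\pi_i(B)$ whenever some input of $i$ is off in $b$;
3. $\log\big(\pi_i(B\cup\{j\})/\pi_i(B)\big)\ge\gamma$ for every $j\in I(i)\setminus B$.

**Lemma 3.** *Consider an excitatory system with margin $\gamma$ in state $\mathbf 1$. For every pair without idle units, the unique maximal state is all-on. Every linked set is a congruent distinction with $\varphi\ge2^{-N}\gamma$.*

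This applies to the sigmoid units commonly used in models of IIT.

**Theorem 2.** *On any wiring $G$, let*
$$p_i(x)=\Big(1+\exp\Big[-\sum_{j\in I(i)}J_{ji}(2x_j-1)\Big]\Big)^{-1},$$
*with arbitrary weights $J_{ji}\in[2^{-N},N]$. In state $\mathbf 1$, the distinctions are exactly the linked sets, and*
$$\frac{A(G)}N-O(N^2)\le\log\Phi\le A(G)+3\log N+1.$$

No symmetry of the wiring or the weights is needed. Next we remove the factor $N$ and obtain exclusion.

### 3.2 A common purview unit

Fix a unit $o$ that attains $\kappa(G)$. Let $\delta=c_0N^{-3}$, where $c_0>0$ is a sufficiently small absolute constant, and let $\varepsilon=\delta^{6N^2}$. Assign pairwise distinct weights as follows.

- Each unit $i$ gets a weight $h_i=\varepsilon\delta^t$ with integer $0\le t<N$. The largest is $h_o=\varepsilon$.
- Each edge $j\to i$ gets a weight $w_{ji}=\varepsilon\delta^t$ with integer $2N\le t<2N+N^2$. The edges into $o$ get the smallest weights.

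Every weight is at least $\varepsilon^{3/2}$, and their sum is at most $2\varepsilon$. Put $\underline h=\varepsilon\delta^{N-1}$ and $\overline w=\varepsilon\delta^{2N}$. For any prescribed absolute constant $C$, a small enough $c_0$ gives
$$CN^2\,\overline w<2^{-N}\underline h.\tag{3}$$

Set $\lambda_{ji}=2^{1-w_{ji}}-1$, $a_o=1$, and $a_i=3/4$ for $i\ne o$. Our system is
$$p_i(x)=a_i\Big[\,2^{-h_i}\prod_{j\in I(i)}\lambda_{ji}^{\,1-x_j}+(1-2^{-h_i})\prod_{j\in I(i)}(2x_j-1)\Big].\tag{4}$$
The bracket lies in $[1-O(\varepsilon),1]$, and equals $1$ exactly when all inputs are on. Hence (4) is a valid system with wiring $G$.

The second product averages to zero as soon as one input is marginalized, and $(1+\lambda_{ji})/2=2^{-w_{ji}}$. Therefore
$$\log\frac{a_i}{\pi_i(B)}=\sum_{j\in I(i)\setminus B}w_{ji}+\begin{cases}h_i,& I(i)\not\subseteq B,\\0,& I(i)\subseteq B.\end{cases}\tag{5}$$
Since also $0<\lambda_{ji}<1$, the system is excitatory with margin $\varepsilon^{3/2}$. Lemmas 4–7 concern this system in state $\mathbf 1$.

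Eq (5) turns losses into cut weights. Define two kinds of *bundle* in the graph of a pair. Each edge $j\to i$ is a bundle of weight $w_{ji}$. If all inputs of a target $i$ are sources, the edges into $i$ also form a bundle of weight $h_i$, called the *star* of $i$. A partition *breaks* a bundle if it cuts any of its edges. For an all-on purview, the loss is exactly the total weight of the broken bundles.

On the cause side, the stars force each purview to be as large as Lemma 2 permits. Mayeux [5] uses a similar property of exclusive-or units.

**Lemma 4.** *The unique maximal cause purview of a linked set $M$ is $I(M)$.*

On the effect side, the separation of the weights lets us find the loss at the MIP by a greedy rule, in the manner of Kruskal's algorithm [7].

**Lemma 5.** *Consider an effect pair without idle units, with $|M|\ge2$, whose graph is connected. Let $\beta$ be the largest number such that the bundles of weight at least $\beta$ put all of $M$ in one component. Let $\theta_0$ be the partition into the components formed by the bundles of weight greater than $\beta$. Then every MIP has loss $L(\theta_0)$, and*
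$$\beta\le L(\theta_0)\le(1+2\delta)\beta.$$

The edges into $o$ are so light that, when $o$ has no star, the MIP cuts all of them in order to enlarge the normalizer. The extra loss then outweighs the selectivity that is given up by including $o$.

**Lemma 6.** *Let $M$ be a linked set that meets $I(o)$, with $|M|\ge2$. Some maximal effect purview of $M$ contains $o$. If $I(o)\not\subseteq M$, all of them do.*

### 3.3 Exclusion

We say that $S$ is a *complex* if its $\varphi_s$ strictly exceeds that of every nonempty proper subset, at the grain of the given units. S1 Appendix recalls the definition of $\varphi_s$ in [1] and its revision in [8].

In a strongly connected wiring, every cut of the whole system breaks a star. A proper subset, in contrast, has a unit with an outside input. Uncertainty about the past state of that input almost erases the unit's star.

**Lemma 7.** *If $G$ is strongly connected, the system (4) is a complex in state $\mathbf 1$, under both definitions of $\varphi_s$.*

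We can now state the main result.

**Theorem 3.** *For every wiring $G$ on $N$ binary units,*
$$\kappa(G)-O(N^2\log N)\ \le\ \log\Phi^*(G)\ \le\ \kappa(G)+3\log N+1.$$
*If $G$ is strongly connected, the lower bound is attained by a complex. If every unit has a loop or a reciprocal connection, the lower bound holds however purview ties are resolved.*

## 4 Comparing connectivity profiles

Define the *deficit* of a wiring by
$$\Delta(G)=1-\frac{\log A(G)}N.$$
For large $N$ and $A(G)\ge N^4$, Theorem 3 gives
$$\log\log\Phi^*(G)=(1-\Delta(G))N+O(\log N).\tag{6}$$
By Theorem 2, the same formula holds for the $\Phi$ of each of the sigmoid networks considered there.

A wiring is *reciprocal* if $j\to i$ implies $i\to j$. Its two overlap graphs then coincide, and we call them $\Gamma$. In this case $A(G)$ is the number of connected sets of $\Gamma$, a quantity studied in extremal graph theory [9, 10]. The next lemma bounds it through site percolation. Here $H$ is the binary entropy function.

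**Lemma 8.** *Let $G$ be reciprocal with $\Gamma$ connected. Suppose that a uniformly random subset of units induces at most $cN$ components of $\Gamma$ on average, where $c\le1/10$. Then $\Delta(G)\le H(5c)$.*

The *lattice* of dimension $k\ge1$ and range $r\ge1$ has units $\mathbb Z_n^k$, with $n>4r$. Each unit is connected to all units within $\ell_\infty$ distance $r$, including itself. Its degree is $d=(2r+1)^k$, and its overlap graph has degree
$$D_{\rm lat}=(4r+1)^k-1,\qquad d\le D_{\rm lat}<2^kd.$$
A *random $d$-regular wiring* is a uniformly random simple $d$-regular graph, with each edge used in both directions. We take $dN$ even.

**Theorem 4.** *Keep the degree and dimension fixed, let $N\to\infty$, and put $D=d(d-1)$.*

*(a) Every wiring with in-degrees and out-degrees at most $d$, where $d\ge2$, has*
$$\Delta\ge\frac{2^{-D-1}}{D+1}-o(1).$$

*(b) For $d\ge3$, a random $d$-regular wiring has $\Delta\le13D\,2^{-D}$ with probability tending to $1$.*

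*(c) For large $n$, the lattice has*
$$\frac{2^{-D_{\rm lat}-1}}{D_{\rm lat}+1}-o(1)\le\Delta\le2D_{\rm lat}\,2^{-D_{\rm lat}/2}.$$

The smallest deficit at degree $d$ is thus $2^{-d(d-1)+O(\log d)}$, and almost every regular wiring has a deficit of this form. A lattice has deficit $2^{-\Theta(d)}$, with constants depending on $k$. The difference arises because the neighbors of a lattice unit mostly have the same neighbors. A lattice unit shares a target with $O(d)$ other units, whereas a unit in a random wiring shares one with about $d^2$.

**Corollary 1.** *Fix the dimension and range of a lattice, and fix an integer $d'\ge\sqrt{D_{\rm lat}}+3$. There is $\eta>0$ such that the following holds with probability tending to $1$. Every sigmoid network of Theorem 2 on a random $d'$-regular wiring of the same size satisfies, in state $\mathbf 1$,*
$$\log\Phi\ \ge\ 2^{\eta N}\log\Phi^*(\text{lattice}).$$
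*The same inequality holds for some complex on that random wiring.*

In every dimension $k\ge2$, one can take $d'<d$. For example, a random $8$-regular wiring eventually exceeds every system on the planar lattice with $3\times3$ neighborhoods. Since $\Phi$ and $\sum\varphi_r$ differ by at most $N^22^N$, the comparison also holds for $\sum\varphi_r$.

When the degree grows with $N$, lattices reach the universal ceiling to first order in $\log\Phi$.

**Corollary 2.** *There is an absolute constant $C$ such that $\log\Phi^*(G)=(1-o(1))2^N$ whenever both overlap graphs have vertex connectivity at least $C\log N$. In particular, every lattice of degree at least $2C\log N$ carries a complex with $\log\Phi=(1-o(1))2^N$.*

Table 2 shows how much the answer varies among strongly connected wirings with at most $3N$ edges.

**Table 2. Three sparse wirings.**

| Wiring | Edges | $\log\Phi^*$ |
|---|---|---|
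| Binary de Bruijn graph | $2N$ | at most $3\log N+5$ |
| Ring ($k=r=1$) | $3N$ | $\Theta(N\tau^N)$, with $\tau=(1+\sqrt5)/2$ |
| Reciprocal star with a loop at the hub | $2N-1$ | $2^N+O(N^2\log N)$ |

## 5 Discussion and future directions

Theorem 3 replaces the nested optimizations over transition probabilities, states, purviews, and partitions by a count that depends only on the wiring. The count can be sampled. Testing $O(\xi^{-2}\log N)$ random subsets for linkedness estimates $\kappa(G)/2^N$ to within $\xi$, with high probability.

The results separate the two expectations of [2]. Dense lattices can carry complexes of hyper-astronomical $\Phi$, as conjectured. However, random wiring does not prevent large values, and at fixed degree it is nearly optimal. The symmetry condition in [2] concerns how a given total of $\varphi$ is best divided among distinctions. In the systems studied here, the $\varphi$ values affect $\log\Phi$ only by a polynomial amount, and the leading term is the number of distinctions that share a unit.

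There are several limitations. The lower bounds concern one state. The complexes in Theorem 3 have very weak couplings and very small $\varphi_s$, and we do not compare them with coarser grains. The sigmoid networks can have ordinary couplings, but we do not claim that they are complexes. Corollary 1 is asymptotic, and its constant $\eta$ decreases exponentially with the degree of the lattice. It concerns random wirings, not random transition matrices.

It remains open to find an analogue of $\kappa(G)$ for the value of $\Phi$ that can be sustained in every state, and for complexes whose couplings are bounded away from zero. Either requirement might rank wirings differently.

## Supporting information

**S1 Appendix.** System integrated information.

**S2 Appendix.** Proofs.

## S1 Appendix. System integrated information

Let $T\subseteq S$ be a candidate system with background $W=S\setminus T$. On the effect side, $W$ is held in its current state. On the cause side, the transition probability of each unit of $T$ is averaged over the past state of $W$. The average uses the posterior distribution of that past state, given the current state of $S$ and a uniform prior [1, Eqs 3–4]. Maximal states and selectivities are defined from these probabilities as in Section 2, with $M=Z=T$.

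A *directed partition* divides $T$ into at least two parts and cuts the inputs, the outputs, or both, of each part. Cut inputs are averaged uniformly. Its value is the smaller of the cause and effect values, each of which is the selectivity times the positive part of the loss. The quantity $\varphi_s(T)$ is the value of a partition that minimizes value per ordered pair of units cut. The number of pairs cut lies between $1$ and $N^2$.

The revision [8] takes the minimum of this number and four others. On each side, these are the maximum in (1), called *specification*, and $-\log\sigma$ at the maximal state, called *differentiation*.

For a single unit, the conventions in use take $\varphi_s$ to be zero, to be the value of cutting its loop, or to be the minimum of the four numbers just described. Lemma 7 holds under each convention.

## S2 Appendix. Proofs

### Upper bound

**Proof of Lemma 1.** Suppose $M$ splits into nonempty sets $M_1,M_2$ with no common target. For any effect purview, put the units that have an input in $M_1$ together with $M_1$, and all others together with $M_2$. This partition cuts no edge and has loss zero. Hence $\varphi_e(m)=0$. If $M_1$ and $M_2$ have no common source, the same argument gives $\varphi_c(m)=0$. ∎

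**Proof of Lemma 2.** On either side, let $Z$ be a purview with positive integrated information at a maximal state $z$, and let $v\in Z$ be idle. All partitions of this pair have positive loss, so $Z^-=Z\setminus\{v\}$ is nonempty.

Adding $v$ to $Z^-$ leaves the logarithm in (1) unchanged. It multiplies the selectivity by $1/2$ on the cause side and by $\pi(z_v\mid\varnothing)$ on the effect side. The latter factor is positive because $\sigma(z)>0$, and is below $1$ because $p_v$ is not constant. Therefore the restriction of $z$ is a maximal state of $Z^-$, and it has strictly larger selectivity.

Deleting $v$ from a partition of $(M,Z)$ gives a valid partition of $(M,Z^-)$ with the same loss. It lowers the normalizer by at most $|M|$. Conversely, making $v$ a singleton extends any partition of $(M,Z^-)$, with the same loss and a normalizer larger by exactly $|M|$.

Let $(L_0,n_0)$ be the loss and normalizer of the MIP of $(M,Z^-)$. Let $(L_1,n_1)$ be those of the restriction of the MIP of $(M,Z)$. Minimality in the two problems gives
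$$\frac{L_0}{n_0}\le\frac{L_1}{n_1},\qquad\frac{L_1}{n_1+|M|}\le\frac{L_0}{n_0+|M|}.$$
Clearing denominators and adding gives $L_1\le L_0$. So $Z^-$ has strictly larger integrated information than $Z$, and $Z$ is not maximal. ∎

**Proof of Theorem 1.** If a unit $v$ lies in a purview of a distinction $M$, then $M$ is linked and meets $I(v)\cup O(v)$, by Lemmas 1 and 2. At most $\kappa=\kappa(G)$ distinctions have this property.

The members of any nonzero relation share a purview unit. Thus there are at most $N\kappa$ distinctions and at most $N2^\kappa$ nonzero relations, including self-relations. By [2, Theorem 1], $\varphi_{c/e}(m,Z)\le|M||Z|\le N^2$. A relation has value at most that of any of its members. Hence $\Phi\le2N^32^\kappa$. ∎

### Excitatory systems

**Proof of Lemma 3.** Consider an effect pair without idle units. Since $\pi_i(M)\ge1/2$, the all-on state maximizes selectivity. For any $z$ of positive selectivity,
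$$\frac{\pi_e(z;M)}{\pi_e(z\mid\mathbf 1_M)}=2^{-|M|}\sum_{m'}\prod_{i\in Z}\frac{\pi(z_i\mid m')}{\pi(z_i\mid\mathbf 1_M)}.$$
A factor with $z_i=0$ is at least $1$. A factor with $z_i=1$ lies in $(0,1]$, and is below $1$ when $m'$ is all-off. So this ratio is uniquely minimized at $z=\mathbf 1_Z$, where it is below $1$. The all-on state is therefore the unique maximizer of (1).

On the cause side, the absence of idle units implies that $\pi_e(\mathbf 1_M\mid z)$ is uniquely maximized at $z=\mathbf 1_Z$. Both factors in (1) are largest there, and both are positive. On either side, the all-on state is a most probable state, so its selectivity is at least $2^{-N}$.

Now let $M$ be linked. The effect pair $(M,O(M))$ and the cause pair $(M,I(M))$ have connected graphs, so every partition cuts an edge. Each target contributes a nonnegative amount to the loss, and a target with a cut edge contributes at least $\gamma$. Thus $\varphi(m)\ge2^{-N}\gamma$.

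By Lemma 2, the maximal purviews of $M$ have no idle units, so their states are all-on. The pairs with $M=Z=S$ have no idle units either, because every unit has an input and an output. This proves congruence. ∎

**Proof of Theorem 2.** Each $p_i$ is positive and strictly increasing in its inputs, and $\pi_i(\varnothing)=1/2$ by symmetry. The argument of the logistic function has absolute value at most $N^2$, so its derivative is at least $e^{-N^2}/4$ on the relevant interval. For $j\in I(i)\setminus B$, it follows that
$$\log\frac{\pi_i(B\cup\{j\})}{\pi_i(B)}\ge\pi_i(B\cup\{j\})-\pi_i(B)\ge\tfrac14\,2^{-N}e^{-N^2}.$$
Lemmas 1 and 3 now identify the distinctions. Some unit lies in at least $A(G)/N$ of their effect purviews, and (2) gives the lower bound. Theorem 1 gives the upper bound. ∎

### Purviews of the extremal system

**Proof of Lemma 4.** The cause pair $(M,I(M))$ is connected, and every target has its star. Every partition therefore breaks a star, so $\varphi_c(m,I(M))\ge2^{-N}\underline h$.

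By Lemma 2, the only competing purviews are proper subsets $Z$ of $I(M)$. For such a $Z$, some $i\in M$ has no star. The partition that separates $i$ from all other vertices has loss at most $2\overline w$. Since normalizers lie in $[1,N^2]$, the MIP has loss at most $2N^2\overline w$. By (3), $Z$ is not maximal. ∎

**Proof of Lemma 5.** The partition $\theta_0$ splits $M$, so it is valid. It breaks only bundles of weight at most $\beta$. Hence
$$L(\theta_0)\le\beta/(1-\delta)\le(1+2\delta)\beta.$$

Every valid partition breaks a bundle of weight at least $\beta$. Otherwise one part would contain all of $M$, together with the purview vertices on the paths that connect it. Such vertices exist because $|M|\ge2$. Thus every loss is at least $\beta$.

A partition that breaks a bundle heavier than $\beta$ has normalized loss at least $\beta/(\delta N^2)>2\beta$, and is not a MIP. So every MIP $\theta$ is a coarsening of $\theta_0$, and separates a subset of the pairs that $\theta_0$ separates. If that subset were proper, then
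$$\frac{L(\theta)}{\mathcal N(\theta)}\ge\frac{\beta}{\mathcal N(\theta_0)-1}\ge\frac{(1+N^{-2})\beta}{\mathcal N(\theta_0)}>\frac{L(\theta_0)}{\mathcal N(\theta_0)},$$
because $2\delta<N^{-2}$. Therefore $\theta$ and $\theta_0$ separate the same pairs and have the same loss. ∎

**Proof of Lemma 6.** Suppose that $Z$ is a maximal effect purview with $o\notin Z$, and put $Z'=Z\cup\{o\}$. Neither purview has idle units, so both have all-on maximal states. The graph of $(M,Z)$ is connected, since otherwise its components would give a valid partition of loss zero. Hence the graph of $(M,Z')$ is connected too.

Lemma 5 applies to both pairs. Let $\beta,\beta'$ be their thresholds, $\theta_0,\theta_0'$ their partitions, and $L,L'$ their MIP losses.

*Case 1: $I(o)\not\subseteq M$.* The only new bundles are edges into $o$, and these are lighter than all old bundles. So $\beta'=\beta$, and $\theta_0'$ is $\theta_0$ with the singleton $\{o\}$ added. At least one new edge is cut, which gives $L'\ge L+\varepsilon^{3/2}$.

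The selectivity is multiplied by $\pi_o(M)\ge2^{-2\varepsilon}\ge1-2\varepsilon$. Since $L\le2\varepsilon$,
$$(1-2\varepsilon)L'-L\ge(1-2\varepsilon)\varepsilon^{3/2}-4\varepsilon^2>0.$$
This contradicts the maximality of $Z$. Every maximal effect purview therefore contains $o$.

*Case 2: $I(o)\subseteq M$.* Now $\pi_o(M)=1$, so the selectivity is unchanged and it suffices to prove $L'\ge L$. Adding bundles gives $\beta'\ge\beta$. If $\beta'>\beta$, then $L'\ge\beta/\delta>L$.

Suppose $\beta'=\beta$. The star of $o$ is heavier than every old bundle, so $\theta_0'$ cuts no edge into $o$. There are two possibilities for the unique bundle of weight $\beta$.

- *It is an edge bundle.* Adding this one edge to the heavier bundles connects $M$, so exactly two parts of $\theta_0$ meet $M$. The star of $o$ cannot meet both, since that would give $\beta'>\beta$. Hence $\theta_0'$ merely adds $o$ to one part.
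- *It is a star.* Then all heavier bundles are stars. A unit of $Z$ with a heavier star has none of its edges cut. Every other unit of $Z$ is a singleton and has all of its edges cut. This description holds for both $\theta_0$ and $\theta_0'$.

In both situations $L'=L$. Thus $Z'$ is also maximal. ∎

### Exclusion and the main theorem

**Proof of Lemma 7.** *The whole system.* Every directed partition cuts all inputs or all outputs of some nonempty proper subset. By strong connectivity, it cuts an edge. Both maximal states are all-on, so (5) gives a loss of at least $\underline h$ on each side. Both selectivities are at least $2^{-N}$. Hence
$$\varphi_s(S)\ge2^{-N}\underline h.$$

The additional terms in [8] do not lower this bound. On each side, the logarithm in (1) is
$$-\log\Big(2^{-N}\sum_x\prod_i\frac{p_i(x)}{a_i}\Big)\ge-\log\pi_o(\varnothing)\ge\varepsilon,$$
so both specifications are at least $2^{-N}\varepsilon$. The effect differentiation is $(N-1)\log(4/3)$. Since the weights sum to at most $2\varepsilon$,
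$$\prod_i\frac{p_i(x)}{a_i}\in[1-O(\varepsilon),1]\quad\text{for every }x.\tag{7}$$
The cause differentiation is therefore $N-O(\varepsilon)$.

*Proper subsets.* Let $\varnothing\ne T\subsetneq S$ and $W=S\setminus T$. By strong connectivity, some $i\in T$ has an input in $W$. By (7), the posterior distribution of the past state $y$ of $W$ is pointwise within a factor $1+O(\varepsilon)$ of uniform. The posterior mean of
$$\prod_{j\in I(i)\cap W}(2y_j-1)$$
is consequently $O(\varepsilon)$.

The coefficient $1-2^{-h_i}$ in (4) is also $O(\varepsilon)$, and the first product in (4) is $1-O(\overline w)$. So, for every past state of $T$, the cause-side probability that $i$ is on equals
$$a_i\big[2^{-h_i}(1-O(\overline w))+O(\varepsilon^2)\big]=a_i2^{-h_i}\big(1+O(\overline w)\big).\tag{8}$$
Here we used $\varepsilon^2\le\overline w$.

If $|T|\ge2$, take the parts $\{i\}$ and $T\setminus\{i\}$, and cut the inputs of the first and the outputs of the second. Only the probability of unit $i$ changes, so the cause loss is $O(\overline w)$ by (8). The normalizers lie in $[1,N^2]$, and hence $\varphi_s(T)=O(N^2\overline w)$. The revision [8] can only lower this value.

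If $T=\{i\}$, Eq (8) bounds both the cause specification and the cause loss from cutting the loop by $O(\overline w)$. In every case, (3) gives $\varphi_s(T)<\varphi_s(S)$. ∎

**Proof of Theorem 3.** The upper bound is Theorem 1. For the lower bound, use the system (4) in state $\mathbf 1$. By Lemma 3, every linked set is a congruent distinction with $\varphi\ge\mu=2^{-N}\varepsilon^{3/2}$.

A linked set that meets $O(o)$ has $o$ in its cause purview, by Lemma 4. A linked set of size at least two that meets $I(o)$ has a maximal effect purview containing $o$, by Lemma 6. Selecting these purviews gives at least $\max\{1,\kappa(G)-N\}$ distinctions that share $o$. The selection that maximizes $\Phi$ does at least as well. Since $\log(1/\mu)=O(N^2\log N)$, Eq (2) proves the lower bound. Lemma 7 gives the statement about complexes.

A choice among tied purviews was needed only when $I(o)\subseteq M$. If $o$ has a loop or a reciprocal connection, then $I(o)\cap O(o)\ne\varnothing$. Every such $M$ then meets $O(o)$ and already has $o$ in its unique cause purview. ∎

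### Connectivity profiles

**Proof of Lemma 8.** Let $X$ be a uniformly random subset, and let $K$ be the number of components of $\Gamma[X]$. Let $U$ be the number of vertices whose closed neighborhood misses $X$. Toggling one vertex shows that $\mathbb EU$ equals the expected number of isolated vertices of $\Gamma[X]$. So $\mathbb EU\le\mathbb EK\le cN$.

Adding these $U$ vertices gives a dominating set with at most $K+U$ components. We connect it by a standard argument [11]. If it is disconnected, take a shortest path between two different components. This path has length at most three. Otherwise its third vertex, which has a neighbor in the set, would give a shorter such path. Adding at most two vertices therefore merges two components.

Repeating this step produces a connected set $X'\supseteq X$ with
$$\mathbb E|X'\setminus X|\le\mathbb E(3U+2K)\le5cN.$$
The pair $(X',X'\setminus X)$ determines $X$, whose entropy is $N$. Subadditivity of entropy and concavity of $H$ give
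$$N\le\log A(G)+\sum_vH\big(\Pr[v\in X'\setminus X]\big)\le\log A(G)+NH(5c).\qquad∎$$

**Proof of Theorem 4.** We use the following result of [9]: a graph on $N$ vertices with maximum degree at most $D$ has at most $(2^{D+1}-1)^{N/(D+1)}+N$ connected sets. For fixed $D\ge1$, it shows that
$$\Delta\ge\frac{2^{-D-1}}{D+1}-o(1)$$
whenever $\Gamma_e$ has maximum degree at most $D$. This proves (a) and the lower bound in (c).

*(b)* With probability tending to $1$, a random $d$-regular graph is connected and not bipartite. Moreover, for each fixed $\ell$, all but $o(N)$ of its balls of radius $2\ell$ are trees. These facts follow from the standard results on connectivity and short cycles in [12]. In a connected non-bipartite graph, any two vertices are joined by a walk of even length. Hence $\Gamma$ is connected.

Let $v$ have a tree ball of radius $2\ell$, and condition on $v\in X$. Starting at $v$, repeatedly pass to grandchildren in the tree that lie in $X$. All vertices reached belong to the component $C_v$ of $v$ in $\Gamma[X]$. They form the first $\ell$ generations of a branching process. Its root has $\operatorname{Bin}(D,1/2)$ offspring, and later individuals have $\operatorname{Bin}(s,1/2)$ offspring, where $s=(d-1)^2\ge4$.

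The extinction probability $q$ of a later individual is the least fixed point of $t\mapsto((1+t)/2)^s$ in $[0,1]$. At $t=1/s$, this function is at most $e2^{-s}\le1/s$, so $q\le1/s$. Therefore
$$\Pr\big[|C_v|\le\ell\mid v\in X\big]\le\Big(\frac{1+q}2\Big)^D\le e^{3/2}2^{-D}<5\cdot2^{-D}.$$

There are at most $N/\ell$ components with more than $\ell$ vertices. The expected number of components per vertex is thus at most $\frac52\,2^{-D}+1/\ell+o(1)$. For a sufficiently large fixed $\ell$, Lemma 8 applies with $5c=13\cdot2^{-D}<1/2$. The inequality $H(\rho)\le\rho\log(e/\rho)$ finishes the proof.

*(c), upper bound.* The overlap graph joins units at distance at most $2r$, and is connected. Identify the torus with $\{1,\dots,n\}^k$ and order it lexicographically. The first vertex of a component of $\Gamma[X]$ has no earlier neighbor in $X$. All but $o(N)$ vertices have $D_{\rm lat}/2$ earlier neighbors. The expected number of components per vertex is therefore at most $2^{-1-D_{\rm lat}/2}+o(1)$.

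For $D_{\rm lat}\ge6$, apply Lemma 8 with $5c=3\cdot2^{-D_{\rm lat}/2}$ and the same entropy inequality. In the only remaining case, $D_{\rm lat}=4$, the claimed bound exceeds $1$. ∎

**Proof of Corollary 1.** Put $t=\sqrt{D_{\rm lat}}\ge2$. Then $D'=d'(d'-1)\ge(t+2)(t+3)$, and
$$13D'2^{-D'}\le13(t+2)(t+3)\,2^{-t^2-5t-6}<\frac{2^{-t^2-1}}{t^2+1}.$$
By Theorem 4, with probability tending to $1$, the deficit of the lattice exceeds that of the random wiring by a positive constant. Theorems 1 and 2 give the inequality for sigmoid networks. The random wiring is strongly connected with probability tending to $1$, so Theorem 3 gives it for a complex. ∎

**Proof of Corollary 2.** By the vertex-sampling theorem of [13], applied with sampling probability $1/2$, there is a constant $C$ with the following property. In a graph on $N$ vertices with vertex connectivity at least $C\log N$, a uniformly random subset induces a connected subgraph with probability $1-o(1)$. Applying this to both overlap graphs gives $A(G)=(1-o(1))2^N$.

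If all in-degrees and out-degrees are at most $d$, the overlap degrees are at most $d^2$. So some unit $o$ has $|I(o)\cup O(o)|\ge\sqrt{C\log N}$, and only $o(2^N)$ subsets miss this set. Thus $\kappa(G)=(1-o(1))2^N$, and Theorem 3 applies.

A connected vertex-transitive graph of degree $D\ge2$ has vertex connectivity at least $2(D+1)/3$ [14]. The overlap graph of a lattice is such a graph, with $D_{\rm lat}\ge d$. The lattice is also strongly connected, which proves the last statement. ∎

**Verification of Table 2.** In the de Bruijn graph, units are binary words of length $\log N\ge2$, and an edge deletes the first letter and appends a new one. Words with a common target can differ only in the first letter. Words with a common source can differ only in the last. Only singletons are linked, so $\kappa\le4$.

On the ring, a nonempty set is linked exactly when at most one cyclic distance between consecutive members exceeds $2$. The linked sets that contain a fixed unit therefore correspond to compositions of $N$ with at most one part larger than $2$. Their generating function is
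$$\frac1{1-x-x^2}+\frac{x^3}{(1-x)(1-x-x^2)^2},$$
whose coefficients are $\Theta(N\tau^N)$. The number $\kappa$ lies between this count and three times this count.

In the reciprocal star with a loop, the hub is an input and an output of every unit. Every nonempty set is linked, so $\kappa=2^N-1$. Theorem 3 now gives all three entries. ∎
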